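# A short proof of the minimax optimal rate for multicategory classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and You determined the minimax rate of the excess misclassification error when the derivatives of the class probabilities have a prescribed concave modulus of continuity. We give a short, self-contained proof of their theorem. The upper rate is attained by a signed vote in nested cubes. The lower rate comes from one application of Jensen's inequality, with no reduction to hypothesis testing. The constants depend neither on the modulus nor on the number of classes. The rate for nonstandard cost follows as well.

**Keywords:** multicategory classification, minimax rate, modulus of continuity, finite difference.

**Mathematics Subject Classification:** 62C20, 62H30, 62G20

## 1 Introduction

In classification one sees a random point $X\in\mathbb R^d$ and has to name its label $Y\in\{0,\dots,m-1\}$, where $m\ge2$. A classifier is a measurable map $g$ from points to labels, and its error is $L(g)=P\{g(X)\ne Y\}$. We write $L^*=\inf_gL(g)$. A *rule* builds a classifier $g_n$ from a sample $D_n=\{(X_l,Y_l)\}_{l=1}^n$ of independent copies of $(X,Y)$, with $g_n(x)$ measurable in $(D_n,x)$. The question is how small $EL(g_n)-L^*$ can be made, uniformly over a class $\mathcal D$ of distributions.

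**Definition 1.1** A positive sequence $\{a_n\}$ is a *minimax upper rate* for $\mathcal D$ if some sequence of rules satisfies $\sup_{\mathcal D}(EL(g_n)-L^*)=O(a_n)$. It is a *minimax lower rate* if

$$\limsup_{n\to\infty}\ \inf_{g_n}\ \sup_{\mathcal D}\frac{EL(g_n)-L^*}{a_n}>0 .$$

A sequence with both properties is a *minimax optimal rate*.

For two classes and Hölder smoothness, the optimal rate is due to Yang [1]; see also Antos [2]. Chen and You [3, Theorem 2.8] found it for every $m$ and every concave modulus of continuity. Their upper bound rests on the estimators of [1] and on a metric entropy theorem of Lorentz. Their lower bound converts a classifier into estimates of unknown signs, and refers to [2] for the final step.

Audibert and Tsybakov [4] treat the binary Hölder case, under more general design and margin conditions, by local polynomials and Assouad's method [5]. Reeve and Brown [6] treat several classes and general costs for Hölder exponents below one. Assouad's method remains in use in recent work such as [7].

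The shortest route to the theorem of [3] previously known to us is to adapt the textbook arguments of [8]. For the upper rate, one constructs a kernel with vanishing moments, corrects it at the boundary, and applies Taylor's formula. For the lower rate, one reduces the risk to testing between neighbouring vertices of a hypercube. The testing error is then bounded through total variation, total variation through a divergence, and the divergence through its product structure.

The aim of this paper is to prove the full theorem without these steps. For the upper rate we count labels in a few nested cubes, and the bias is a single finite difference. For the lower rate we compare the sample once with pure noise. The one-line inequality (2.7) and Jensen's inequality then replace the whole testing argument. No result from the references is used in the proofs.

The ingredients have precedents, and our contribution is the short proof obtained by combining them. Binomial combinations of averages are the Steklov means of approximation theory. They are used to cancel bias in density estimation in [9], and a related multiscale classifier appears in [10]. The plug-in step and the bumps with random signs are standard [2, 3, 4]. Our use of Jensen's inequality is the easy half of the Donsker–Varadhan formula. It is combined with a subgaussian bound as in the generalization estimates of Russo and Zou [11] and Xu and Raginsky [12, Lemma 1]. General Bayes risk lower bounds based on such changes of measure are given in [13, 14].

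## 2 Multicategory classification

This section proves the theorem of Chen and You (Theorem 2.5 below). Let $\lambda\ge0$ be an integer. Let $\omega$ be a concave modulus of continuity, that is, a continuous, nondecreasing, concave function on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. Then

$$\min\{1,t/s\}\,\omega(s)\le\omega(t),\qquad s>0,\ t\ge0. \tag{2.1}$$

**Definition 2.1** The set $\mathcal F^{(\lambda,\omega)}$ consists of the functions $f\in C^\lambda(\mathbb R^d)$ such that

$$|D^\nu f(x)-D^\nu f(z)|\le\omega(\|x-z\|)$$

for all $x,z$ and all multi-indices $\nu$ of order $|\nu|=\lambda$.

**Definition 2.2** A distribution belongs to $\mathcal D^{(\lambda,\omega)}$ if $X$ is uniform on $[0,1]^d$ and each function $\eta_i(x)=P\{Y=i\mid X=x\}$, $0\le i<m$, belongs to $\mathcal F^{(\lambda,\omega)}$.

Integrals are over $[0,1]^d$ unless stated otherwise. Since $L(g)=1-\int\eta_{g(x)}(x)\,dx$, we have

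$$L(g)-L^*=\int\Big(\max_i\eta_i(x)-\eta_{g(x)}(x)\Big)dx. \tag{2.2}$$

Let $q=q_n$ be the positive solution of $q^{2\lambda+d}\omega^2(q)=1/n$, and put $\epsilon=q^\lambda\omega(q)$ and $r=\lambda+1$. Thus

$$n\epsilon^2q^d=1. \tag{2.3}$$

Both $q$ and $\epsilon$ tend to zero. From now on, $n$ is any integer large enough that $rq\le1/2$ and $\epsilon\le1$.

We begin with the upper rate. Put $w_k=(-1)^{k-1}\binom rk$ for $1\le k\le r$.

**Lemma 2.1** If $f\in\mathcal F^{(\lambda,\omega)}$, $x\in\mathbb R^d$ and $u\in[-q,q]^d$, then

$$\Big|f(x)-\sum_{k=1}^rw_kf(x+ku)\Big|\le d^r\epsilon .$$

**Proof.** Let $F(t)=f(x+tu)$ and $\Delta F(t)=F(t+1)-F(t)$. The left side is $|\Delta^rF(0)|$. Applying the mean value theorem $\lambda$ times gives $\Delta^rF(0)=F^{(\lambda)}(\xi+1)-F^{(\lambda)}(\xi)$ for some $\xi\in[0,\lambda]$. By the chain rule, $F^{(\lambda)}(t)$ is a sum of $d^\lambda$ terms $u^\nu D^\nu f(x+tu)$ with $|\nu|=\lambda$. Hence $|\Delta^rF(0)|\le d^\lambda q^\lambda\omega(dq)$, and $\omega(dq)\le d\,\omega(q)$ by (2.1). ■

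For $x\in[0,1]^d$, let $U_x$ be the product of $d$ intervals, taking $[0,q]$ where the coordinate of $x$ is at most $1/2$ and $[-q,0]$ elsewhere. As $rq\le1/2$, the cubes $x+kU_x$, $1\le k\le r$, lie in $[0,1]^d$. Let $N_{ik}(x)$ be the number of sample points in $x+kU_x$ with label $i$. Define

$$\hat\eta_i(x)=\sum_{k=1}^rw_k\frac{N_{ik}(x)}{n(kq)^d},\qquad g_n(x)=\arg\max_i\hat\eta_i(x).$$

Ties go to the smallest label, and $g_n=0$ outside $[0,1]^d$.

**Theorem 2.2** For every distribution in $\mathcal D^{(\lambda,\omega)}$, this rule satisfies

$$EL(g_n)-L^*\le2(d^r+2^r)\,\epsilon .$$

**Proof.** Fix $x\in[0,1]^d$. A change of variables gives

$$E\hat\eta_i(x)=q^{-d}\int_{U_x}\sum_{k=1}^rw_k\,\eta_i(x+ku)\,du,$$

which is within $d^r\epsilon$ of $\eta_i(x)$ by Lemma 2.1. Each $N_{ik}$ is binomial, so its variance is at most its mean. Also $\sum_iEN_{ik}=n(kq)^d$. Therefore, by (2.3),

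$$E\max_i\frac{|N_{ik}-EN_{ik}|}{n(kq)^d}\le\frac{\big(\sum_i\operatorname{Var}N_{ik}\big)^{1/2}}{n(kq)^d}\le\frac1{\sqrt{n(kq)^d}}\le\epsilon .$$

Since $\sum_k|w_k|\le2^r$, we obtain

$$E\max_i|\hat\eta_i(x)-\eta_i(x)|\le(d^r+2^r)\,\epsilon. \tag{2.4}$$

The label $g_n(x)$ maximizes $\hat\eta_i(x)$, so the integrand in (2.2) is at most $2\max_i|\hat\eta_i(x)-\eta_i(x)|$. Integrating (2.4) gives the result. ■

We now turn to the lower rate. Fix a nonzero, nonnegative $C^\infty$ function $\varphi$ with compact support in $(0,1)^d$. After multiplying it by a small constant, we may assume

$$\varphi\le\tfrac13,\qquad|D^\nu\varphi|\le\tfrac12,\qquad\|\nabla D^\nu\varphi\|\le1\qquad(|\nu|=\lambda).$$

The number $A=\int\varphi\in(0,1/3]$ depends only on $d$ and $\lambda$. Let $J=\{0,\dots,\lfloor1/q\rfloor-1\}^d$ and $M=|J|$, so that $Mq^d\ge2^{-d}$. For $\sigma\in\{-1,1\}^J$ put

$$f_\sigma=\sum_{j\in J}\sigma_jb_j,\qquad b_j(x)=\epsilon\,\varphi(x/q-j).$$

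The $b_j$ have disjoint supports in $[0,1]^d$, so $|f_\sigma|\le1/3$. By (2.3),

$$n\epsilon\int b_j=A,\qquad n\int b_j^2=\int\varphi^2\le\frac A3. \tag{2.5}$$

Let $\rho_\sigma$ be the distribution with $X$ uniform on $[0,1]^d$ and

$$\eta_0=\frac{1+f_\sigma}2,\qquad\eta_1=\frac{1-f_\sigma}2,\qquad\eta_i=0\quad(i\ge2).$$

**Lemma 2.3** Every $\rho_\sigma$ belongs to $\mathcal D^{(\lambda,\omega)}$.

**Proof.** Let $|\nu|=\lambda$. The supports being disjoint, $|D^\nu f_\sigma|\le\omega(q)/2$ and $\|\nabla D^\nu f_\sigma\|\le\omega(q)/q$ on $\mathbb R^d$. By (2.1),

$$|D^\nu f_\sigma(x)-D^\nu f_\sigma(z)|\le\min\{1,\|x-z\|/q\}\,\omega(q)\le\omega(\|x-z\|).$$

Thus $f_\sigma$, and with it every $\eta_i$, lies in $\mathcal F^{(\lambda,\omega)}$. ■

The idea of the next proof is to look at the correlation of a classifier with $f_\sigma$. For the best classifier it is linear in $\varphi$, while for any learned classifier it is on average at most quadratic in $\varphi$.

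**Theorem 2.4** Draw $\sigma$ uniformly from $\{-1,1\}^J$, and then draw $D_n$ from $\rho_\sigma$. Every rule satisfies

$$E\big(L(g_n)-L^*\big)\ge2^{-d-2}A\,\epsilon,$$

where errors are computed under $\rho_\sigma$ and the expectation is over both $\sigma$ and $D_n$.

**Proof.** Put

$$S=n\epsilon\int(-1)^{g_n(x)}f_\sigma(x)\,dx,\qquad T=\sum_{l=1}^n(-1)^{Y_l}f_\sigma(X_l).$$

We have $\max_i\eta_i=(1+|f_\sigma|)/2$. Moreover $\eta_i\le(1+(-1)^if_\sigma)/2$ for every label $i$, including $i\ge2$. So (2.2) and (2.5) give

$$2n\epsilon\,\big(L(g_n)-L^*\big)\ge MA-S. \tag{2.6}$$

Write $S=\sum_j\sigma_js_j$. The coefficients $s_j=n\epsilon\int(-1)^{g_n}b_j$ are functions of $D_n$ alone, and $|s_j|\le A$.

Let $E_0$ denote expectation under pure noise: $\sigma$ and the $X_l$ are as before, but the labels are independent fair bits, independent of both. Then $\sigma$ is independent of $D_n$. With respect to this law, the true law of $(\sigma,D_n)$ has density $\prod_l\big(1+(-1)^{Y_l}f_\sigma(X_l)\big)$, which is at most $e^T$. Using $\cosh t\le e^{t^2/2}$, we get

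$$Ee^{S-T}\le E_0e^S=E_0\prod_{j\in J}\cosh s_j\le e^{MA^2/2}. \tag{2.7}$$

Since $\eta_0-\eta_1=f_\sigma$, (2.5) gives $ET=n\sum_j\int b_j^2\le MA/3$. By Jensen's inequality and $A\le1/3$,

$$ES\le ET+\frac{MA^2}2\le\frac{MA}3+\frac{MA}6=\frac{MA}2 .$$

Now (2.6) and (2.3) yield

$$E\big(L(g_n)-L^*\big)\ge\frac{MA}{4n\epsilon}=\frac{Mq^dA\,\epsilon}4\ge2^{-d-2}A\,\epsilon. \qquad ■$$

By Lemma 2.3, the supremum over $\mathcal D^{(\lambda,\omega)}$ is at least the average over $\sigma$. Theorems 2.2 and 2.4 therefore give the main result.

**Theorem 2.5** For every $m\ge2$, and every $n$ with $(\lambda+1)q_n\le1/2$ and $q_n^\lambda\omega(q_n)\le1$,

$$2^{-d-2}A\ \le\ \inf_{g_n}\ \sup_{\mathcal D^{(\lambda,\omega)}}\frac{EL(g_n)-L^*}{q_n^\lambda\omega(q_n)}\ \le\ 2\big(d^{\lambda+1}+2^{\lambda+1}\big).$$

Both constants depend only on $d$ and $\lambda$. In particular, $\mathcal D^{(\lambda,\omega)}$ has minimax optimal rate $\{q_n^\lambda\omega(q_n)\}$. ■

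## 3 Classification with nonstandard cost

The companion result [3, Theorem 3.7] can be read off from Section 2. Let $m=2$ and $0<\alpha<2$, and measure the error by

$$L^{(\alpha)}(g)=\alpha P\{Y=0,\ g(X)=1\}+(2-\alpha)P\{Y=1,\ g(X)=0\}.$$

At a point $x$, the answer $0$ costs $(2-\alpha)\eta_1(x)$ and the answer $1$ costs $\alpha(1-\eta_1(x))$. Hence $g^*=I_{\{\eta_1\ge\alpha/2\}}$ is optimal, and

$$L^{(\alpha)}(g)-L^{(\alpha)}(g^*)=\int|2\eta_1-\alpha|\,I_{\{g\ne g^*\}}\,dx. \tag{3.1}$$

For the lower rate we use the familiar fact that random relabelling moves the decision threshold (compare [15]).

**Theorem 3.1** For $n$ as in Theorem 2.5,

$$\min\{\alpha,2-\alpha\}\,2^{-d-2}A\ \le\ \inf_{g_n}\ \sup_{\mathcal D^{(\lambda,\omega)}}\frac{EL^{(\alpha)}(g_n)-L^{(\alpha)}(g^*)}{q_n^\lambda\omega(q_n)}\ \le\ 2\big(d^{\lambda+1}+2^{\lambda+1}\big).$$

Thus the minimax optimal rate is again $\{q_n^\lambda\omega(q_n)\}$.

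**Proof.** For $g_n=I_{\{\hat\eta_1\ge\alpha/2\}}$, the integrand in (3.1) is at most $2|\hat\eta_1-\eta_1|$. The upper bound follows from (2.4).

For the lower bound we may assume $\alpha\le1$, since exchanging the labels replaces $\alpha$ by $2-\alpha$. Take a sample from $\rho_\sigma$ and multiply its labels by independent Bernoulli variables $B_1,\dots,B_n$ of mean $\alpha$. The result is a sample from the distribution $\rho'_\sigma\in\mathcal D^{(\lambda,\omega)}$ with $\eta_1'=\alpha\eta_1$. As $2\eta_1'-\alpha=\alpha(2\eta_1-1)$, the excess cost (3.1) of any classifier under $\rho'_\sigma$ is $\alpha$ times its excess error $L(g)-L^*$ under $\rho_\sigma$.

For fixed $B_1,\dots,B_n$, a rule applied to the relabelled sample is a rule for the original sample. Apply Theorem 2.4 to it and average over $B_1,\dots,B_n$. ■
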